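# Optimal Reuse of Computations in Monte Carlo Simulations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of estimating $E(f(U))$, where $U$ has $d$ independent components and $f$ is computed by modules whose results can be stored and reused. Algorithms observe only values of $f$, and must be accurate for every $f$ whose ANOVA variances satisfy given bounds. For an arbitrary family of modules, we show that an explicit linear program determines the optimal cost, up to a factor that does not depend on the accuracy and, for fixed $d$, is polylogarithmic in the ratio of the module costs. The lower bound holds for all adaptive randomized algorithms. The upper bound is attained by an unbiased signed combination of grid averages. Already for $d=4$, nonadaptive averages with nonnegative weights can lose a power of the cost ratio. When the modules form a tree, we determine the asymptotic optimal cost within 4.1% for every $d$. For a chain of modules, it follows that Kahalé's randomized dimension reduction algorithm is asymptotically within a factor of 2 of the best possible algorithm.

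## 1 Introduction

Large simulation models are assembled from parts. In a service network, each station is simulated from the demand and staffing scenarios that concern it, and the results are combined into one performance measure. In a stress test, each portfolio is valued under the risk factors to which it is exposed. A part reads only some of the random inputs, so its result stays valid when the other inputs change. The standard Monte Carlo method discards these results after one use. It is natural to ask how much can be saved by keeping them.

Kahalé (2017) considers the case where the parts form a chain, as do the steps of a Markov chain. The randomized dimension reduction algorithm of that paper redraws the important inputs often and the others rarely. Under decay conditions, it reaches variance $\epsilon^2$ at cost $O(d+\epsilon^{-2})$ rather than $O(d\epsilon^{-2})$. The same paper proves a lower bound for deterministic redrawing schedules with equal weights. Two questions remain. Can an algorithm of a different kind do better? And what is the best method when the parts read overlapping sets of inputs?

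This paper answers both questions in a worst-case sense. We are given the inputs and the cost of each part, which we call a module, and upper bounds on the variances of the ANOVA components of $f$. No smoothness is assumed, and only values of $f$ are observed.

Several known estimators reuse computations. They include splitting (Asmussen and Glynn 2007, Section V.5), complete and incomplete $U$-statistics (Hoeffding 1948, Blom 1976), product-form estimators (Kuntz et al. 2021) and reduced Monte Carlo (Dick et al. 2023). All of these are averages with nonnegative weights. Signed combinations appear in sparse grids (Smolyak 1963), in multilevel and multi-index Monte Carlo (Giles 2008, Haji-Ali et al. 2016, Kahalé 2021), and in changing dimension algorithms (Kuo et al. 2010). Our estimator has the form of a sparse grid combination, but its coefficients are obtained differently.

The cost of a set of evaluation points is a weighted sum of the sizes of its projections. Such sizes have been studied through entropy in combinatorics (Chung et al. 1986) and in database theory (Atserias et al. 2013, Abo Khamis et al. 2017). We borrow this tool. We also use the classical fact that adaptation does not help against a Gaussian prior (Traub et al. 1988). We are not aware of an earlier characterization of the optimal cost for general modules.

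The main idea is a game. An opponent names the inputs one at a time. When an input is named, we must decide how many values of it to draw, without knowing the order of the remaining inputs. After each move, the grid formed so far must be large enough to average out the interaction of the inputs named so far. The final grid must be affordable for every module. We show that every accurate estimator yields a strategy for this game. Conversely, a strategy yields a signed combination of grids in which the poorly averaged terms cancel.

Our results are the following.

1. For every family of modules, the optimal cost is at least a quarter of the value of the game, and at most $2^{14d^3}(1+\log_2\Lambda)^{3d}$ times this value. Here $\Lambda$ is the total cost of the modules divided by the cost of the final one. The upper bound is informative when $d$ is fixed and the costs are widely spread. Each input may itself encode a vector or a path.
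2. When the modules form a tree, we give bounds whose constants do not depend on $d$. For a chain, they show that dimension reduction is optimal among all algorithms up to a small constant.
3. For general modules, nonadaptive averages with nonnegative weights can be worse than optimal by a power of $\Lambda$. In a natural family of instances, they attain the optimal exponent exactly when a given polymatroid is a limit of entropy functions.

Section 2 presents the model, and §3 gives the main theorem and the algorithm. Trees and chains are treated in §4, and nonnegative weights in §5. We conclude in §6. The longer proofs are in the appendix.

## 2 The generic estimator

### 2.1 The cost model

Let $D=\{1,\dots,d\}$, and let $U$ be uniformly distributed on $[0,1)^d$. For a vector $x$ and $Y\subseteq D$, write $x_Y=(x_i)_{i\in Y}$ and $x(Y)=\sum_{i\in Y}x_i$. For a set $S$ of vectors, let $S_Y=\{x_Y:x\in S\}$. The symbol $\log$ and the Shannon entropy $H$ are in base 2.

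A *module* is a nonempty set $A\subseteq D$ with a cost $c_A>0$. We fix a family of modules that contains $D$. Evaluating $f$ at $u$ requires the result of each module $A$ at $u_A$, and a result that has already been computed is free. Thus, evaluating $f$ on a finite set $S$ costs
$$\kappa(S)=\sum_A c_A|S_A|.$$
Storage and all other operations are not charged. A single evaluation costs $t=\sum_Ac_A$. Set $\Lambda=t/c_D$.

A square-integrable Borel function $f$ has an ANOVA decomposition $f=E(f(U))+\sum_{Y\ne\emptyset}f_Y$, where $f_Y$ depends only on $u_Y$ and has zero integral in each of these variables. Fix numbers $\sigma_Y\ge0$ for $Y\neq\emptyset$, not all zero. Let $\mathcal F$ be the class of functions such that $\operatorname{Var}(f_Y(U))\le\sigma_Y^2$ for all $Y\ne\emptyset$. The mean of $f$ is unrestricted.

An algorithm knows the $c_A$'s and $\sigma_Y$'s. It chooses points in $[0,1)^d$, possibly at random and in light of the values of $f$ already seen, then stops and returns a number $\hat f$. It is *$\epsilon$-accurate* if
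$$E\big((\hat f-E(f(U)))^2\big)\le\epsilon^2\quad\text{for all }f\in\mathcal F.$$
Let $T(\epsilon)$ be the infimum, over $\epsilon$-accurate algorithms, of the worst-case expected cost on $\mathcal F$. As the mean is unrestricted, such an algorithm evaluates $f$ at least once almost surely. Hence $T(\epsilon)\ge t$.

### 2.2 Performance analysis of designs

A *design* is a finitely supported function $w:\mathbb N^d\to\mathbb R$ whose values sum to 1. Its cost $\kappa(w)$ is the cost of its support. Its marginal on $Y$ is $w_Y(y)=\sum_{s:s_Y=y}w(s)$. Set
$$V(w)=\sum_{Y\ne\emptyset}\sigma_Y^2\|w_Y\|^2,$$
where $\|\cdot\|$ is the Euclidean norm. Given independent uniform variables $U_{i,j}$, the design defines the estimator
$$\hat f_w=\sum_sw(s)f(U_{1,s_1},\dots,U_{d,s_d}).$$
The following variance calculation goes back to Hoeffding (1948).

**Proposition 2.1.** *The estimator $\hat f_w$ is unbiased and costs at most $\kappa(w)$. For $f\in\mathcal F$, its variance is at most $V(w)$.*

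*Proof.* We have
$$\hat f_w-E(f(U))=\sum_{Y\ne\emptyset}\sum_yw_Y(y)f_Y\big((U_{i,y_i})_{i\in Y}\big).$$
Each term has mean zero. Of two distinct terms, one involves a draw that the other does not. Integrating over that draw shows that they are uncorrelated. ∎

Proposition 2.2 below shows that a lower bound for designs is a lower bound for all algorithms.

**Proposition 2.2.** *Let $\varphi\ge0$ be convex and nonincreasing on $(0,\infty)$, and assume that $V(w)\ge\varphi(\kappa(w))$ for every design $w$. If an $\epsilon$-accurate algorithm has expected cost at most $b$ on $\mathcal F$, then $\varphi(b)\le\epsilon^2$.*

Let $W=\inf_w\kappa(w)V(w)$. Taking $\varphi(b)=W/b$ gives $T(\epsilon)\ge W\epsilon^{-2}$. Averaging independent copies of $\hat f_w$ then shows that
$$\lim_{\epsilon\to0}\epsilon^2T(\epsilon)=W.$$
Thus bias, adaptation and deliberate placement of the points bring no asymptotic gain on $\mathcal F$. It remains to optimize over designs, which are signed arrays of unbounded size.

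## 3 The optimal cost

### 3.1 Allocation rules

An *allocation rule* assigns to each ordering $\pi$ of $D$ a vector $x^\pi\in\mathbb R_+^d$, in such a way that $x_i^\pi$ depends only on $i$ and on the ordered list of indices that precede $i$ in $\pi$. We interpret $2^{x_i^\pi}$ as the number of values drawn for input $i$. A nonempty set $Y$ is a *prefix* of $\pi$ if it consists of the first $|Y|$ indices of $\pi$.

The rule is *$(\epsilon,B)$-feasible* if, for every ordering $\pi$,
$$c_A\,2^{x^\pi(A)}\le B\quad\text{for every module }A,\tag{3.1}$$
$$\sigma_Y^2\,2^{-x^\pi(Y)}\le\epsilon^2\quad\text{for every prefix }Y\text{ of }\pi.\tag{3.2}$$
Let $G(\epsilon)$ be the least $B$ for which an $(\epsilon,B)$-feasible rule exists. After taking logarithms, the constraints are linear, so $\log G(\epsilon)$ is the value of a linear program. Adding $\log s$ to the entry of the first index of each ordering shows that
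$$G(\epsilon)\le s\,G(\epsilon\sqrt s)\quad\text{for }s\ge1.\tag{3.3}$$

Each ordering is responsible in (3.2) for only $d$ of the $2^d-1$ ANOVA components. Theorem 3.1 below shows that this suffices to control all components at once.

**Theorem 3.1.** *For every family of modules, all bounds $(\sigma_Y)$ and every $\epsilon>0$,*
$$\frac14G(\epsilon)\le T(\epsilon)\le2^{14d^3}(1+\log\Lambda)^{3d}\,G(\epsilon).$$
*The upper bound is attained by an average of independent copies of an unbiased estimator $\hat f_w$.*

In particular, suppose that $d$ is fixed and that the costs, the nonzero $\sigma_Y$'s and $\epsilon$ are fixed powers of a parameter $\lambda\to\infty$. Then $T(\epsilon)=\lambda^{\gamma+o(1)}$, where $\gamma$ is the value of a linear program in the exponents.

**Example 3.1.** Let $d=3$, and suppose that $\{1,2\}$ and $\{2,3\}$ are modules. For the ordering $(2,1,3)$, the sets $\{2\}$ and $D$ are prefixes. Since $x(\{1,2\})+x(\{2,3\})=x_2+x(D)$, conditions (3.1) and (3.2) give
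$$G(\epsilon)\ge\sqrt{c_{\{1,2\}}c_{\{2,3\}}}\;\sigma_{\{2\}}\sigma_D\,\epsilon^{-2}.$$
An input shared by two modules therefore limits how often their results can be recombined.

### 3.2 The lower bound

The lower bound in Theorem 3.1 follows from Proposition 2.2 and the next statement, which involves no loss.

**Proposition 3.1.** *If a design $w$ satisfies $V(w)\le\epsilon^2$, then $\kappa(w)\ge G(\epsilon)$.*

Since $w$ may be negative, its marginals have no entropy. The proof builds instead one probability distribution on the support of $w$ for each ordering, and reads off a rule from the conditional entropies.

### 3.3 The algorithm description

We first reduce to rules whose entries are bounded independently of $\epsilon$.

**Proposition 3.2.** *There are $s\ge1$ and an $(\epsilon\sqrt s,\,G(\epsilon)/s)$-feasible rule with all entries in $[0,d\log\Lambda]$.*

The next proposition is the main step of the construction. Distances are in the maximum norm, and marginals are defined as for designs.

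**Proposition 3.3.** *For $Y\subseteq D$, let $L^Y\subseteq\mathbb R^Y$ be nonempty and convex. Assume that $L^Z$ is contained in the projection of $L^Y$ on $Z$ whenever $Z\subseteq Y$. Then there is a finitely supported function $a:\mathbb Z^d\to\mathbb R$ with sum 1 such that, for every $Y$, the marginal $a_Y$ is supported within distance $d^2$ of $L^Y$ and satisfies $|a_Y(\ell)|\le2^{d+d^3}$ for all $\ell$.*

For $\ell\in\mathbb Z^d$, let $p_\ell$ be the uniform distribution on the grid $\prod_i\{1,\dots,2^{\max(\ell_i,0)}\}$. The algorithm consists of the following steps.

1. Solve the linear program, and compute the rule of Proposition 3.2.
2. For $Y\ne\emptyset$, let $L^Y$ be the convex hull of the vectors $x^\pi_Y$, where $\pi$ ranges over the orderings having $Y$ as a prefix. Let $L^\emptyset$ be a single point.
3. Compute the function $a$ of Proposition 3.3, and set $w=\sum_\ell a(\ell)p_\ell$.
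4. Output the average of $\lceil V(w)\epsilon^{-2}\rceil$ independent copies of $\hat f_w$.

The sets in Step 2 meet the assumption of Proposition 3.3. Indeed, any ordering of $Z\subseteq Y$ can be continued to an ordering of $Y$, and this does not change the entries already assigned to $Z$.

## 4 Applications to trees and Markov chains

Assume in this section that any two modules are nested or disjoint. The modules then form a tree with root $D$. This is the case when independent subsystems are simulated step by step and merged in stages.

Let $V_A$ be the sum of the $\sigma_Y^2$ over the nonempty sets $Y$ for which $A$ is the smallest module containing $Y$. Let $\sigma^2=\sum_Y\sigma_Y^2$, and define
$$R(q)=\Big(\sum_Ac_Aq_A\Big)\Big(\sum_A\frac{V_A}{q_A}\Big),\qquad R^*=\inf_qR(q).$$
The infimum is over positive vectors $q$ such that $q_{A'}\le q_A$ whenever $A'\subseteq A$.

**Theorem 4.1.** *If the modules form a tree then, for all $d$ and $\epsilon>0$,*
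$$R^*\epsilon^{-2}\le T(\epsilon)\le4R^*\epsilon^{-2}+t\,(8+6\sigma/\epsilon).$$
*Furthermore,*
$$\lim_{\epsilon\to0}\epsilon^2T(\epsilon)\le\frac{R^*}{2\ln^22}\le1.041\,R^*.$$
*Both upper bounds hold for unbiased estimators with equal weights.*

Consider now the setting of Kahalé (2017), where redrawing the first $i$ inputs and recomputing $f$ costs $t_i$, with $0=t_0<\dots<t_d$. It covers the expectation of a function of a Markov chain at time $d$. The modules are the sets $\{i+1,\dots,d\}$, with costs $t_{i+1}-t_i$, for $0\le i<d$.

Assume that $\sigma_{\{d\}}>0$. By Corollary 2.1 and Theorem 3.1 of Kahalé (2017), the randomized dimension reduction algorithm with a suitable parameter reaches variance $\epsilon^2$ on $\mathcal F$ at expected cost at most $t_d+2R^*\epsilon^{-2}$. Theorem 5.1 of that paper gives the lower bound $R^*$ on the product of cost and variance for deterministic redrawing schedules. Theorem 4.1 extends it to all algorithms, in the worst case over $\mathcal F$, and yields the following.

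**Corollary 4.1.** *For a chain of modules with $\sigma_{\{d\}}>0$, randomized dimension reduction with a suitable parameter is $\epsilon$-accurate at expected cost at most $t_d+2T(\epsilon)\le3T(\epsilon)$.*

## 5 Comparison with averaging estimators

An *averaging estimator* has the form $\sum_{u\in S}w(u)f(u)$, where the finite set $S$ and the weights may be random but do not depend on $f$, and the weights are nonnegative with sum 1. Dimension reduction, state-independent splitting, product-form estimators and equal-weight quasi-Monte Carlo rules are of this form. Proposition 5.1 below shows that such estimators obey all entropy inequalities.

**Proposition 5.1.** *If an averaging estimator is $\epsilon$-accurate with expected cost at most $b$, there is a finitely valued random vector $X$ with $d$ components such that*
$$H(X_A)\le\log\frac{3b}{c_A}\quad\text{and}\quad H(X_Y)\ge\log\frac{\sigma_Y^2}{3\epsilon^2}$$
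*for every module $A$ and every $Y$ with $\sigma_Y>0$.*

By Theorem 4.1, averaging estimators are asymptotically near-optimal on trees. This fails for three overlapping modules in a row.

**Theorem 5.1.** *Let $d=4$ and $\lambda\ge2$. Let the modules be $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$, each with cost $\lambda$, and $D$, with cost 1. Let $\sigma_D^2=1$, and $\sigma_Y^2=1/\lambda$ for all other nonempty $Y$. For $\epsilon\le1/\lambda$,*
$$T(\epsilon)=O\big((\log\lambda)^{12}\epsilon^{-2}\big),$$
*while every $\epsilon$-accurate averaging estimator has expected cost at least $\lambda^{1/3}\epsilon^{-2}/9$.*

*Proof.* Set $n=1/(\lambda\epsilon^2)\ge\lambda$, and give the entry $\log n$ to the first index of the ordering. If that index is 1 or 2, give $\log\lambda$ to index 4. Otherwise give $\log\lambda$ to index 1. Set the other entries to 0. The two indices with positive entries share no module except $D$, so this rule is $(\epsilon,\epsilon^{-2})$-feasible. Theorem 3.1 gives the first claim.

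Two applications of the submodularity of entropy give
$$H(X_{\{1,2\}})+H(X_{\{2,3\}})+H(X_{\{3,4\}})\ge H(X_D)+H(X_2)+H(X_3).$$
By Proposition 5.1, $(3b/\lambda)^3\ge\lambda^{-2}(3\epsilon^2)^{-3}$. This is the second claim. ∎

The cancellation is easy to see when only $f_{\{2\}}$, $f_{\{3\}}$ and $f_D$ are present and $n$ and $\lambda$ are integers. Let $P(n_1,\dots,n_4)$ be the average of $f$ over the grid formed by the first $n_i$ draws of each input $i$, and consider
$$P(1,n,1,\lambda)+P(\lambda,1,n,1)-P(n,1,1,\lambda).$$
The contributions of $f_{\{2\}}$ and $f_{\{3\}}$ that rest on a single draw cancel, so both components are averaged over $n$ draws. Each grid averages $f_D$ over $n\lambda$ points. The variance is at most $11\epsilon^2$, and the cost is at most $12\epsilon^{-2}$.

We now describe the loss more generally. A *polymatroid* is a nondecreasing submodular set function $r$ with $r(\emptyset)=0$. It is *almost entropic* if it is a limit of functions $J\mapsto H(X_J)$, where $X$ is finitely valued. These limits form a closed convex cone (Zhang and Yeung 1997). On four or more elements, some polymatroids are not almost entropic (Zhang and Yeung 1998).

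Given a polymatroid $r$ on $\{1,\dots,d-1\}$ with maximum value $\rho$, and $\lambda\ge2$, take as modules all sets $J\cup\{d\}$ with $J\subseteq\{1,\dots,d-1\}$. Set
$$c_{J\cup\{d\}}=\lambda^{\rho-r(J)},\qquad\sigma^2_{J\cup\{d\}}=\lambda^{r(J)-\rho},$$
and $\sigma_Y=0$ if $d\notin Y$. Let $W_+$ be the infimum, over averaging estimators, of the product of the expected cost and the worst-case mean square error.

**Theorem 5.2.** *Fix $r$ and let $\lambda\to\infty$. Then $W=\lambda^{o(1)}$. If $r$ is almost entropic, then $W_+=\lambda^{o(1)}$. Otherwise $W_+\ge\lambda^\delta/9$ for some $\delta>0$ that depends only on $r$.*

Yashfe (2025) proves that no algorithm decides whether an integer-valued set function is almost entropic. Combined with Theorem 5.2, this shows that no algorithm decides whether averaging estimators attain the optimal exponent. The optimal exponent itself is the value of a linear program.

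## 6 Conclusion

We have characterized the worst-case cost of Monte Carlo estimation with reusable modules under given ANOVA variance bounds. For fixed $d$, the characterization is tight up to logarithmic factors for every family of modules. For trees, it is asymptotically tight within 4.1% in every dimension.

The constant in Theorem 3.1 grows very quickly with $d$, and the linear program has of order $d!$ variables. We therefore make no claim that the general construction is practical for large $d$. Reducing this dependence, and learning the $\sigma_Y$'s during the simulation, are left for future work.

## A Proof of Proposition 2.2

Let $\kappa$ denote the random cost of the algorithm. Since $\kappa\ge t$, we have $\varphi(\kappa)\le\varphi(t)$, and we may assume that $\varphi(t)>0$. Fix $\theta\in(0,1)$, $K>0$ and a positive integer $n$. Let $M>n$ be an integer such that $(1-n/M)^d\ge\theta$.

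*The prior.* Divide $[0,1)$ into $M$ equal cells. For $Y\ne\emptyset$, let $Z_Y$ be a centered Gaussian function of the cells containing the $u_i$, $i\in Y$, with covariance
$$\prod_{i\in Y}\big(\mathbf 1\{j_i=j_i'\}-1/M\big)$$
between the cell vectors $j$ and $j'$. Let $\mu$ be centered Gaussian with variance $\tau^2=\varphi(t)/(1-\theta)$. Take $\mu$ and the $Z_Y$'s independent, and set
$$f=\mu+\theta\sum_{Y\ne\emptyset}\sigma_YZ_Y.$$
Each $Z_Y$ has zero integral in each of its variables. So $\mu$ is the integral of $f$, and $f_Y=\theta\sigma_YZ_Y$. The integral of $Z_Y^2$ is a chi-square variable with $(M-1)^{|Y|}$ degrees of freedom, divided by $M^{|Y|}$. Hence the probability of $\Omega_1=\{f\in\mathcal F\}$ tends to 1 as $M\to\infty$.

*The posterior.* Let $\Omega_2$ be the event that the algorithm stops after using at most $n$ distinct points. Condition on its internal randomness and on its observations. Each choice of a point, and the decision to stop, depends only on that randomness and on earlier observations. Thus, on $\Omega_2$, the conditional law of $\mu$ is Gaussian, with the same variance $v$ as if the points had been fixed in advance.

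Let $m$ be the least variance of $\sum_uw(u)(f(u)-\mu)$ over weights on these points with sum 1. Optimizing over weights with an arbitrary sum $\alpha$ gives
$$v=\min_\alpha\{\tau^2(1-\alpha)^2+\alpha^2m\}=\frac{\tau^2m}{\tau^2+m}.$$
Replacing points by their cell vectors turns weights with sum 1 into a design of cost at most $\kappa$. On any $n$ or fewer cells, the matrix $(\mathbf 1\{j=j'\}-1/M)$ has all eigenvalues at least $1-n/M$. Taking tensor products gives
$$m\ge\theta^2(1-n/M)^d\varphi(\kappa)\ge\theta^3\varphi(\kappa).$$
As $v$ increases with $m$, it follows that
$$v\ge\frac{\tau^2\theta^3\varphi(\kappa)}{\tau^2+\varphi(t)}=\frac{\theta^3\varphi(\kappa)}{2-\theta}\ge\theta^4\varphi(\kappa).$$

*The error.* Let $\beta=E(\min(\xi^2,K))$, where $\xi$ is standard Gaussian. On $\Omega_2$, the conditional law of $|\hat f-\mu|$ stochastically dominates that of $\sqrt v|\xi|$. So the conditional mean of
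$$\min\big((\hat f-\mu)^2,\;K\theta^4\varphi(\kappa)\big)$$
is at least $\beta\theta^4\varphi(\kappa)$. This minimum never exceeds $K\varphi(t)$. Therefore
$$\epsilon^2\ge E\big((\hat f-\mu)^2\mathbf 1_{\Omega_1\cap\Omega_2}\big)\ge\beta\theta^4E\big(\varphi(\kappa)\mathbf 1_{\Omega_2}\big)-K\varphi(t)\mathbb P(\Omega_1^c).$$
For a fixed $f\in\mathcal F$, Markov's inequality gives $\mathbb P(\Omega_2^c\mid f)\le b/(nc_D)$, and Jensen's inequality gives $E(\varphi(\kappa)\mid f)\ge\varphi(b)$. Hence
$$E\big(\varphi(\kappa)\mathbf 1_{\Omega_2}\big)\ge\mathbb P(\Omega_1)\Big(\varphi(b)-\frac{\varphi(t)b}{nc_D}\Big).$$
Letting $M\to\infty$, then $n,K\to\infty$ and $\theta\to1$, completes the proof. ∎

## B Proof of Proposition 3.1

We may assume that all $\sigma_Y$'s are positive. Indeed, replace those that vanish by a small positive number. This changes $V(w)$ arbitrarily little, and a feasible rule for the new bounds is feasible for the old ones. The general case then follows from (3.3).

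Let $S$ be the support of $w$. For $y\in S_Y$, define $e(Y,y)$ by downward induction on $Y$. Set $e(D,y)=\sigma_D^{-2}$ and, for $Y\ne D$,
$$e(Y,y)=\min\Big\{\sigma_Y^{-2},\ \min_{i\notin Y}\sum_{y'}e(Y\cup\{i\},y')\Big\}.\tag{B.1}$$
The sum is over the elements $y'$ of $S_{Y\cup\{i\}}$ that extend $y$. By convention, $\sigma_\emptyset^{-2}=\infty$. Let $e_0$ be the value at $Y=\emptyset$.

Starting from $Y=\emptyset$, follow the minimizing choices in (B.1), stopping whenever $e(Y,y)=\sigma_Y^{-2}$. This partitions $S$ into nonempty sets $\{s\in S:s_{Y_j}=y_j\}$ with $\sum_j\sigma_{Y_j}^{-2}=e_0$. The pairs $(Y_j,y_j)$ are distinct. By the Cauchy–Schwarz inequality,
$$1=\Big(\sum_jw_{Y_j}(y_j)\Big)^2\le e_0\sum_j\sigma_{Y_j}^2w_{Y_j}(y_j)^2\le e_0\epsilon^2.\tag{B.2}$$

For an ordering $\pi$, generate a random element $X$ of $S$ one coordinate at a time, in the order $\pi$. Suppose that the coordinates in $Y$ have taken the value $y$ and that $i$ is the next index. Choose an extension $y'\in S_{Y\cup\{i\}}$ with probability proportional to $e(Y\cup\{i\},y')$. By (B.1), the normalizing sum is at least $e(Y,y)$. Induction and (B.2) give, for each prefix $Y$ of $\pi$,
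$$\mathbb P(X_Y=y)\le\frac{e(Y,y)}{e_0}\le\frac{\epsilon^2}{\sigma_Y^2}.$$

Let $x_i^\pi$ be the conditional entropy of $X_i$ given the earlier coordinates. The law of the coordinates generated up to any step does not depend on the rest of $\pi$, so this is an allocation rule. For a prefix $Y$, the chain rule gives
$$x^\pi(Y)=H(X_Y)\ge\log(\sigma_Y^2/\epsilon^2),$$
which is (3.2). For a module $A$, conditioning only on the earlier coordinates that belong to $A$ cannot decrease the entropies. So
$$x^\pi(A)\le H(X_A)\le\log|S_A|\le\log(\kappa(w)/c_A).$$
Thus the rule is $(\epsilon,\kappa(w))$-feasible. ∎

## C Proofs of Propositions 3.2 and 3.3

We first prove Proposition 3.2. Let $B=G(\epsilon)$ and $h=\log\Lambda$, and take an $(\epsilon,B)$-feasible rule. Set
$$s=\max\big(1,\;B/(c_D2^{dh})\big).$$
If $s=1$, then (3.1) with $A=D$ already gives $x^\pi(D)\le dh$.

Assume that $s>1$, so that $B/s=c_D2^{dh}$. Go through the indices in the order $\pi$. Decrease each entry that exceeds $h$ as much as possible, without taking it below $h$ and without removing more than $\log s$ in total. Call the result $\tilde x^\pi$. This is an allocation rule. Each prefix sum has dropped by at most $\log s$, so (3.2) holds with $\epsilon\sqrt s$ in place of $\epsilon$.

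Since $c_A\le c_D2^h$, condition (3.1) with budget $B/s$ holds for $A$ whenever $\tilde x^\pi(A)\le(d-1)h$. It holds for $D$ whenever $\tilde x^\pi(D)\le dh$. There are two cases.

- If less than $\log s$ was removed, all entries are at most $h$. These conditions then cover every module.
- If exactly $\log s$ was removed, then $\tilde x^\pi(D)\le dh$. If $A$ contains all the decreased indices, its left-hand side in (3.1) has been divided by $s$. Otherwise $A$ misses an index whose new entry is at least $h$, and so $\tilde x^\pi(A)\le(d-1)h$.

In both cases all entries lie in $[0,dh]$. ∎

For Proposition 3.3, call a finitely supported function $b$ on $\mathbb Z^Y$ an *array on $Y$*. Define its tail sums by $\bar b(\ell)=\sum_{k\ge\ell}b(k)$, where the inequality is componentwise, and let $|b|_*=\max_\ell|\bar b(\ell)|$. Taking a marginal does not increase $|b|_*$. By inclusion–exclusion,
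$$b(\ell)=\sum_{e\in\{0,1\}^Y}(-1)^{e(Y)}\bar b(\ell+e),\tag{C.1}$$
and so $|b(\ell)|\le2^{|Y|}|b|_*$. An array on $\emptyset$ is a number.

**Lemma C.1.** *Let $Z\subsetneq Y$, and let $K\subseteq\mathbb R^Y$ be nonempty and convex. Let $b$ be an array on $Z$, supported in $K_Z$, whose marginals on all proper subsets of $Z$ vanish. Then there is an array $b'$ on $Y$, supported within distance 1 of $K$, such that $b'_Z=b$ and $|b'|_*\le|b|_*$, and $b'_{Z'}=0$ for every $Z'\subseteq Y$ that does not contain $Z$.*

*Proof.* Assume that $b\ne0$. The tail sum $\bar b(\ell)$ vanishes if some $\ell_i$ is large enough. It also vanishes if some $\ell_i$ is small enough, since it is then a tail sum of $b_{Z\setminus\{i\}}=0$. So $\bar b$ has finite support, and (C.1) is an identity of Laurent polynomials:
$$\sum_\ell b(\ell)z^\ell=\prod_{i\in Z}(1-z_i^{-1})\sum_\ell\bar b(\ell)z^\ell.$$
By Ostrowski's classical theorem on Newton polytopes, the convex hull of the exponents of a product of nonzero Laurent polynomials is the Minkowski sum of the corresponding hulls for the factors. Hence
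$$\operatorname{conv}(\operatorname{supp}b)=\operatorname{conv}(\operatorname{supp}\bar b)+[-1,0]^Z.$$
As $K_Z$ is convex, it contains the support of $\bar b$.

For each $\ell$ in this support, choose a point of $K$ that projects to $\ell$. Round its other coordinates to obtain $y(\ell)\in\mathbb Z^{Y\setminus Z}$. With $\delta$ denoting a unit mass, set
$$b'=\sum_\ell\bar b(\ell)\,\Big(\bigotimes_{i\in Z}(\delta_{\ell_i}-\delta_{\ell_i-1})\Big)\otimes\delta_{y(\ell)}.$$
This array is supported within distance 1 of $K$, and $b'_Z=b$ by (C.1). Summing over any coordinate in $Z$ annihilates every term, which proves the claim on $Z'$. Finally, the tail sum of $b'$ at $(\ell,y)$ equals $\bar b(\ell)$ or 0. ∎

We now prove Proposition 3.3. By induction on $k=|Y|$, we construct arrays $a^Y$ on $Y$ such that:

1. the marginal of $a^Y$ on each $Z\subseteq Y$ is $a^Z$;
2. $a^Y$ is supported within distance $r_k=k(k+1)/2$ of $L^Y$;
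3. $|a^Y|_*\le M_k=2^{1^2+\dots+k^2}$.

Start with $a^\emptyset=1$. Let $|Y|=k\ge1$, and assume that the arrays on smaller sets have been constructed. For $0\le j\le k$, define the convex set
$$K^j=L^Y+[-(r_{k-1}+j),\,r_{k-1}+j]^Y.$$
We build arrays $g^0=0,g^1,\dots,g^k$ on $Y$ such that $g^j$ is supported in $K^j$ and $g^j_Z=a^Z$ whenever $|Z|<j$.

Given $g^j$ with $j<k$, consider $b=a^Z-g^j_Z$ for each $Z\subset Y$ of size $j$. Its marginals on proper subsets of $Z$ vanish, by property 1 and the assumption on $g^j$. It is supported in the projection of $K^j$, because $L^Z$ lies in the projection of $L^Y$. Apply Lemma C.1 to each such $b$, and let $g^{j+1}$ be $g^j$ plus all the resulting arrays. The array added for $Z$ corrects the marginal on $Z$ and changes no other marginal on a set of size at most $j$. So $g^{j+1}$ has the required properties. Moreover,
$$|g^{j+1}|_*+M_{k-1}\le\Big(1+\binom kj\Big)\big(|g^j|_*+M_{k-1}\big)\le2^k\big(|g^j|_*+M_{k-1}\big).$$
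Thus $a^Y=g^k$ satisfies properties 1–3. Since $r_d\le d^2$ and $M_d\le2^{d^3}$, the array $a=a^D$ is as required. ∎

## D Proof of Theorem 3.1

By Proposition 3.1, a design of cost less than $G(\epsilon\sqrt2)$ has $V(w)>2\epsilon^2$. So Proposition 2.2 applies to
$$\varphi(b)=2\epsilon^2\big(1-b/G(\epsilon\sqrt2)\big)^+.$$
It gives $T(\epsilon)\ge G(\epsilon\sqrt2)/2$, which is at least $G(\epsilon)/4$ by (3.3).

For the upper bound, consider the algorithm of §3.3. As (3.1) and (3.2) are linear after taking logarithms, they extend to convex hulls. Hence
$$c_A2^{x(A)}\le G(\epsilon)/s\ \text{ for }x\in L^D,\qquad\sigma_Y^22^{-x(Y)}\le s\epsilon^2\ \text{ for }x\in L^Y.$$
Each $a_Y$ is supported in $[-d^2,\,d\log\Lambda+d^2]^Y$. It therefore has at most
$$\nu=\big(3d^2(1+\log\Lambda)\big)^d$$
nonzero entries.

If $a(\ell)\ne0$, then $\ell$ is within distance $d^2$ of some $x\in L^D$. Since $x\ge0$, the projection of the corresponding grid on a module $A$ has at most $2^{x(A)+d^3}$ points. There are at most $2^d$ modules, so
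$$\kappa(w)\le\nu\,2^{d+d^3}G(\epsilon)/s.$$

The marginal of $p_\ell$ on $Y$ depends only on $\ell_Y$, and has norm at most $2^{-\ell(Y)/2}$. Grouping the terms of $w_Y$ according to $\ell_Y$ gives
$$\sigma_Y\|w_Y\|\le\sum_{\ell\in\mathbb Z^Y}|a_Y(\ell)|\,\sigma_Y2^{-\ell(Y)/2}\le\nu\,2^{d+d^3}\,2^{d^3/2}\,\epsilon\sqrt s.$$
Thus $V(w)\le\nu^22^{3d+3d^3}s\epsilon^2$, and Step 4 uses at most $2\nu^22^{3d+3d^3}s$ copies. By Proposition 2.1, the output is unbiased and $\epsilon$-accurate. Its cost is at most
$$2^{1+4d+4d^3}\nu^3G(\epsilon)\le2^{14d^3}(1+\log\Lambda)^{3d}G(\epsilon),$$
where we used $1+4d\le5d^3$ and $(3d^2)^{3d}\le2^{5d^3}$. ∎

## E Proof of Theorem 4.1

Let $w$ be a design with support $S$. If $Y\subseteq A$, the marginal $w_Y$ has sum 1 and at most $|S_A|$ nonzero entries, so $\|w_Y\|^2\ge1/|S_A|$. The vector $q_A=|S_A|$ is nondecreasing in $A$. Hence $\kappa(w)V(w)\ge R^*$, and Proposition 2.2 with $\varphi(b)=R^*/b$ gives the lower bound.

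For the upper bounds, let $m\ge4$, and let the $n_A\ge m$ be powers of 2 that are nondecreasing in $A$. Working from the leaves to the root, build for each module $A$ a table of $n_A$ rows, each of which assigns values to the inputs in $A$:

- For each child $A'$ of $A$, repeat every row of its table $n_A/n_{A'}$ times, and shuffle the resulting list uniformly. Use independent shuffles, and place the lists side by side.
- For each input of $A$ that belongs to no child, make a fresh draw in every row.

The estimator is the average of $f$ over the rows of the table of $D$. It costs at most $\sum_Ac_An_A$.

For nonempty $Y\subseteq A$, let $\chi_A(Y)$ be the probability that two independent uniform rows of the table of $A$ use the same draws for all inputs in $Y$. Conditionally on the shuffles, the estimator is of the form $\hat f_w$. By Proposition 2.1, it is unbiased, with variance at most $\sum_Y\sigma_Y^2\chi_D(Y)$. There are three cases.

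- If $Y$ is contained in a child $A'$, then $\chi_A(Y)=\chi_{A'}(Y)$.
- If $Y$ contains an input that belongs to no child, then $\chi_A(Y)=1/n_A$.
- Otherwise $Y$ meets at least two children $A'$. Two distinct rows sample each child's list without replacement, which does not increase the probability of agreement. The children are independent, so $\chi_A(Y)\le1/n_A+\prod_{A'}\chi_{A'}(Y\cap A')$, where the product is over the children that meet $Y$.

Since $1/m+4/m^2\le2/m$, induction gives $\chi_A(Y)\le2/m$ throughout. If $A$ is the smallest module containing $Y$, it follows that $\chi_D(Y)=\chi_A(Y)\le1/n_A+4/m^2$. The variance is therefore at most
$$\sum_A\frac{V_A}{n_A}+\frac{4\sigma^2}{m^2}.\tag{E.1}$$

Given an admissible $q$, scale it so that $\sum_AV_A/q_A=\epsilon^2/2$. Let $m=\max(4,\sqrt8\,\sigma/\epsilon)$, and let $n_A$ be the least power of 2 that is at least $\max(q_A,m)$. Then (E.1) is at most $\epsilon^2$, and the cost is at most $4R(q)\epsilon^{-2}+2mt$. Taking the infimum over $q$ proves the first upper bound.

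For the second, we use the power-of-two rounding of Roundy (1985). Let $\theta$ be uniform on $[0,1)$, and set $q_A'=2^{\lceil\log q_A-\theta\rceil+\theta}$. Then $\log(q'_A/q_A)$ is uniform on $[0,1)$, so
$$E(q_A')=\frac{q_A}{\ln2},\qquad E(1/q_A')=\frac1{2q_A\ln2}.$$
By the Cauchy–Schwarz inequality, $E\big(\sqrt{R(q')}\big)^2\le R(q)/(2\ln^22)$. Fix $\theta$ such that $R(q')\le R(q)/(2\ln^22)$.

For a large integer $k$, take $n_A=2^{k-\theta}q_A'$ and $m=\min_An_A$. The product of $\sum_Ac_An_A$ and (E.1) is $R(q')+O(2^{-k})$. Averaging independent copies shows that $\lim\epsilon^2T(\epsilon)$ is at most this product. Let $k\to\infty$ and take the infimum over $q$. ∎

## F Proofs of Proposition 5.1 and Theorem 5.2

We first prove Proposition 5.1. Divide $[0,1)$ into an even number $M$ of equal cells. Let the $\zeta_{Y,i}$ be independent random functions, each equal to $1$ on a uniformly chosen half of the cells and to $-1$ elsewhere. The function
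$$f(u)=\sum_{Y\ne\emptyset}\sigma_Y\prod_{i\in Y}\zeta_{Y,i}(u_i)$$
belongs to $\mathcal F$ and has integral 0. Each value of $\zeta_{Y,i}$ has mean 0, and values in different cells have covariance $-1/(M-1)$.

Fix a realization of the points and weights, and view it as a design $w$ by labelling the distinct values of each coordinate. As $M\to\infty$, the mean over $f$ of $(\sum_uw(u)f(u))^2$ tends to $V(w)$. By Fatou's lemma, $E(V(w))\le\epsilon^2$. By Markov's inequality, some realization satisfies both $V(w)\le3\epsilon^2$ and $\kappa(w)\le3b$.

Let $X$ have distribution $w$, and let $S$ be its support. Then
$$H(X_A)\le\log|S_A|\le\log\frac{3b}{c_A},\qquad H(X_Y)\ge-\log\|w_Y\|^2\ge\log\frac{\sigma_Y^2}{3\epsilon^2},$$
where the first bound on $H(X_Y)$ is Jensen's inequality. ∎

We now prove Theorem 5.2. For $\epsilon^2\le\lambda^{-\rho}$, set $x_d^\pi=\log(\lambda^{-\rho}\epsilon^{-2})$. For $i<d$, set
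$$x_i^\pi=\big(r(I\cup\{i\})-r(I)\big)\log\lambda,$$
where $I$ is the set of indices other than $d$ that precede $i$ in $\pi$. These are the greedy vectors of Edmonds (1970). The sums telescope on prefixes, so (3.2) holds. By submodularity, $x^\pi(J)\le r(J)\log\lambda$ for all $J\subseteq\{1,\dots,d-1\}$, so (3.1) holds with $B=\epsilon^{-2}$. The constraints for $D$ alone give $G(\epsilon)\ge\epsilon^{-2}$. Thus $G(\epsilon)=\epsilon^{-2}$. As $\Lambda\le2^d\lambda^\rho$, Theorem 3.1 shows that $W=\lambda^{o(1)}$.

Next, consider an $\epsilon$-accurate averaging estimator with expected cost $b$. Apply Proposition 5.1 to $J\cup\{d\}$ and to $\{d\}$, and subtract. This gives
$$\big|H(X_J\mid X_d)-r(J)\log\lambda\big|\le\log(9b\epsilon^2)\quad\text{for all }J.$$
The function $J\mapsto H(X_J\mid X_d)/\log\lambda$ is a nonnegative combination of entropy functions, and is therefore almost entropic. Hence $9b\epsilon^2\ge\lambda^\delta$, where $\delta$ is the distance from $r$ to the almost entropic cone. So $W_+\ge\lambda^\delta/9$, and $\delta>0$ if $r$ is not almost entropic.

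Finally, let $r$ be almost entropic and $\eta>0$. Choose a finitely valued $X=(X_1,\dots,X_{d-1})$ with rational probabilities such that $|H(X_J)-r(J)|\le\eta$ for all $J$. Let $k=\log\lambda+O(1)$ be a multiple of their common denominator.

As in Chan and Yeung (2002), consider all sequences of $k$ values of $X$ in which each value occurs with frequency exactly equal to its probability. For such a sequence, let the label of input $i<d$ encode its list of $i$-th components, and give input $d$ the label 1. Let $w$ be the uniform design on the resulting points.

By symmetry under permutations of the $k$ positions, the marginal of $w$ on $J\cup\{d\}$ is uniform. By Stirling's formula, its support has $2^{kH(X_J)+O(\log k)}$ elements. Hence $\kappa(w)\le\lambda^{\rho+\eta+o(1)}$ and $V(w)\le\lambda^{-\rho+\eta+o(1)}$. Since $\hat f_w$ is an averaging estimator,
$$1/9\le W_+\le\lambda^{2\eta+o(1)}.$$
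As $\eta$ is arbitrary, $W_+=\lambda^{o(1)}$. ∎
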